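# The Parametric Subtree Problem Has $n^{\Theta(w)}$ Breakpoints in the Worst Case on Graphs of Treewidth $w$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the parametric subtree problem, the vertex weights of a graph are linear functions of a parameter, and one must find the heaviest subtree through a given root for every parameter value. Carlson and Eppstein showed that on a tree the optimum changes $O(n)$ times, and used this to maximize convex functions of two criteria in $O(n\log n)$ time. We show that on graphs of fixed treewidth $w$ the worst-case number of changes is $n^{\Theta(w)}$. It is $\Omega(n^{w-3})$ for $w\ge6$, and already $\Omega(n^{1.58})$ for $w=2$. Under the Exponential Time Hypothesis, maximizing even the single objective $X^2+Y$ requires time $n^{\Omega(w)}$, although the ratio $X/Y$ can be maximized in linear time. For independent sets and $w\ge5$, we place the exponent of the number of changes between $w-2$ and $w+2$. The same holds for the time needed to maximize $X^2+Y$, unless CNF satisfiability has an algorithm exponentially faster than exhaustive search. For closures, we show that the exponent in Eppstein's $O(n^{w+2})$ bound must grow linearly with $w$.

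## 1 Introduction

Let $G$ be a graph with $n$ vertices, one of which is the root, and let each vertex $v$ carry a pair of values $(x_v,y_v)$. By a *subtree* we mean the vertex set of a tree in $G$ that contains the root. For a vertex set $S$, write $X_S=\sum_{v\in S}x_v$ and $Y_S=\sum_{v\in S}y_v$. The *bicriterion problem* asks for a subtree maximizing a given function $f(X_S,Y_S)$. The *parametric problem* asks for the convex piecewise linear function

$$F(\lambda)=\max_S\,(\lambda X_S+Y_S).$$

The pieces of $F$ correspond to the vertices of the upper convex hull of the points $(X_S,Y_S)$. Negating the $y_v$ gives the lower hull. A quasiconvex $f$ is maximized at a hull vertex, so an algorithm for the parametric problem solves the bicriterion problem for all such $f$.

Carlson and Eppstein [3] developed this approach for the case in which $G$ is a tree. They proved that $F$ has at most $2n$ breakpoints and constructed it in $O(n\log n)$ time. Their applications include minimizing $Xe^Y$, $X+\sqrt Y$ and $X-Y^2$. For the ratio $X/Y$ with positive $y_v$, which is the fractional prize-collecting Steiner tree problem of Klau et al. [12], they gave a linear time algorithm. They closed by asking which other objectives can be optimized faster than by constructing $F$.

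The networks that motivate these problems need not be trees, and the usual measure of their distance from a tree is the treewidth $w$. We study the size of $F$, and the possibility of avoiding its construction, as $w$ grows. We treat three kinds of feasible set:

- Subtrees, as above.
- *Closures* of a directed graph, which are the vertex sets with no outgoing arc. The subtrees of a rooted tree are its nonempty closures when all arcs point toward the root. Treewidth refers to the underlying undirected graph.
- Independent sets, for which our bounds are sharpest.

Fernández-Baca and Slutzki [7] proved that a broad class of parametric problems, including these, have polynomially many breakpoints when $w$ is fixed. Their linear time parametric search [8] handles the ratio objective for every fixed $w$. Eppstein [6] proved an $O(n^{w+2})$ bound for closures, and left open both a nonlinear lower bound and any computational hardness result. Superpolynomial lower bounds are known for related problems on graphs of unbounded treewidth, including minimum cuts [4] and planar shortest paths [9]. We know of no earlier lower bound of the form $n^{1+\varepsilon}$ for our three problems at a fixed treewidth. It therefore remained possible that the near-linear algorithm of [3] extends to every fixed $w$, as the algorithm for ratios does. We show that it does not.

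We assume that a tree decomposition is supplied with the input. Our algorithms use unit-cost real arithmetic and unit-cost evaluation of $f$. Our hardness results are for the word RAM, and use numbers of $O(w\log n)$ bits. Multiplicative constants may depend on $w$, but constants in exponents do not.

## 2 New Results

For fixed treewidth $w$ we prove the following.

- The worst-case number of breakpoints satisfies these unconditional bounds.

| Feasible sets | Lower bound | Upper bound |
|---|---|---|
| Subtrees, $w\ge6$ | $\Omega(n^{w-3})$ | $n^{O(w)}$ |
| Independent sets, $w\ge5$ | $\Omega(n^{w-2})$ | $O(n^{w+2})$, by the method of [6] |
| Closures, $w\ge2$ | $\Omega(n^{\lfloor (w+1)/3\rfloor})$ | $O(n^{w+2})$ [6] |

- Let $t$ be the exponent in the lower bound column. An algorithm maximizing $X^2+Y$ in time $O(n^a)$, with $a\ge1$, would decide satisfiability of CNF formulas with $N$ variables and length $L$ in time $2^{aN/t}L^{O(1)}$. Under the Exponential Time Hypothesis, the best exponent for these bicriterion problems is therefore $\Theta(w)$.
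- For subtrees, this hardness extends to smooth objectives with a suitably curved level set (Corollary 3). These include the three objectives from [3] listed above, when vertex values may have either sign.
- There can be $\Omega(n^{\log_23})$ breakpoints for subtrees of a graph of treewidth two, for independent sets of a tree, and for closures of an oriented tree. For subtrees of a tree the number stays linear even when no root is specified.

## 3 The Lower Bound Construction

A graph of small treewidth cannot carry many bits across a separator. We instead place copies of the same bits in many parts of the graph, and use the objective $X^2+Y$ to make the copies agree.

### 3.1 Synchronizing Copies of a Bit

Consider variables $z_v\in\{0,1\}$, called *bits*, partitioned into nonempty color classes $V_1,\dots,V_N$. Suppose that for all $j<i$ we have an injective map $\pi_{ij}:V_i\to V_j$. We call the pairs $\{v,\pi_{ij}(v)\}$ *links*. An assignment is *synchronized* if it is constant on every color class.

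Put $c_i=|V_i|$, $u_i=3^{N-i}$ and $s_i=\sum_{v\in V_i}z_v$, and define the integers

$$X_0=\sum_i u_is_i,\qquad Y_0=-\sum_i c_iu_i^2s_i-2\sum_{j<i}c_ju_iu_j\sum_{v\in V_i}z_vz_{\pi_{ij}(v)}.$$

Thus $X_0$ is linear, and the only products in $Y_0$ are along links. Comparing the square of a geometrically weighted sum with a substitute for its expansion is an idea from the NP-hardness proofs of Pardalos and Vavasis [15] and Matsui [14]. What we need in addition is that each bit is multiplied by only one copy of each earlier color.

**Lemma 1.** *Every assignment satisfies $X_0^2+Y_0\le0$, with equality if and only if it is synchronized. The $2^N$ synchronized assignments have distinct values of $X_0$.*

*Proof.* Expanding the square gives

$$X_0^2+Y_0=-\sum_j u_j^2s_j(c_j-s_j)+2\sum_{j<i}u_iu_j\sum_{v\in V_i}z_v\bigl(s_j-c_jz_{\pi_{ij}(v)}\bigr).$$

For a synchronized assignment every term vanishes.

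In general, a term of the innermost sum is at most $s_j$, and it can be positive only when $z_{\pi_{ij}(v)}=0$. By injectivity this happens for at most $c_j-s_j$ choices of $v$. The innermost sum is therefore at most $s_j(c_j-s_j)$. Since $2\sum_{i>j}u_i=u_j-1$, we obtain

$$X_0^2+Y_0\le-\sum_j u_js_j(c_j-s_j).$$

The right side is negative unless the assignment is synchronized.

Finally, injectivity gives $c_1\ge\dots\ge c_N$. Each $c_iu_i$ thus exceeds the sum of all later ones, so the subset sums of these numbers are distinct. ∎

### 3.2 A Forest of Blocks

A *binomial tree* of rank $\rho$ has a root whose children are the roots of binomial trees of ranks $0,\dots,\rho-1$. It has $2^\rho$ nodes. Every node has a child of each smaller rank, which is the property that makes these trees hard for first-fit coloring [10].

Fix $t\ge1$, and take $m$ disjoint binomial trees of rank $h-1$, where $h\ge2$. Replace each node by a *block* of $t$ bits. In a block of rank $\rho$, give the bits the colors $\rho t+1,\dots,\rho t+t$. There are $N=ht$ colors in all.

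If $v$ has color $i$ and $j<i$, exactly one bit of color $j$ lies in the block of $v$ or in one of its child blocks. Let $\pi_{ij}(v)$ be that bit. These maps are injective, and each link lies within a block or joins two adjacent blocks. We call this the *plain* forest.

For closures we use the *doubled* forest. Each bit $v$ is replaced by bits $v^+$ and $v^-$ of the same color, and we set $\pi_{ij}(v^\pm)=\pi_{ij}(v)^\mp$. Lemma 1 applies to both forests.

A *system* consists of either forest together with some *gates*. A gate is an additional Boolean variable with a nonempty list of literals on the bits. An assignment is *valid* if every true gate has all of its literals true. We require that each tree supplies at most one literal occurrence among all the gates. In the doubled forest, positive literals must use bits $v^+$ and negative literals must use bits $v^-$. The sums of a valid assignment are

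$$X=mX_0,\qquad Y=m^2Y_0+(\text{number of true gates}).$$

**Lemma 2.** *The following hold for both plain and doubled systems.*

*(a) If $m=1$ and there are no gates, then $X^2+Y\le0$ always, and equality is attained at $2^{ht}$ distinct values of $X$.*

*(b) Given a CNF formula of length $L$ on $ht$ variables, with $c\ge1$ clauses, all nonempty, one can construct a system with $m\le L^2$ that has a valid assignment with $X^2+Y\ge c$ if and only if the formula is satisfiable.*

*Proof.* Part (a) is Lemma 1.

For (b), identify the variables with the colors. For each clause $\ell_1\vee\dots\vee\ell_r$ and each $i\le r$, create a gate with literals $\neg\ell_1,\dots,\neg\ell_{i-1},\ell_i$. Give each literal of each gate its own tree, and place the literal on a bit of the appropriate color in that tree. There are $m\le L^2$ trees and at most $m$ gates.

If the bits are not synchronized, Lemma 1 gives $X^2+Y\le-m^2+m<c$. If they are synchronized, they describe a truth assignment, and $X^2+Y$ counts the true gates. At most one gate of each clause can be true, and one can be true exactly when the clause is satisfied. ∎

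We say that an instance of one of our graph problems *simulates* a system, with integer offset $K$, if two conditions hold:

1. For each valid assignment with sums $(X,Y)$, some feasible set has sums $(X,Y+K)$.
2. For each feasible set with sums $(X,Y)$ and $X^2+Y\ge K$, some valid assignment has sums $(X,Y')$ with $Y'\ge Y-K$.

For fixed $t$, each simulation below has $n=\Theta(m2^h)$ vertices and can be constructed, with its tree decomposition, in time $n\log^{O(1)}n$. Its values are integers of $O(N+\log n)=O(t\log n)$ bits.

### 3.3 Simulation by Independent Sets and Subtrees

Putting two adjacent blocks in one bag would give width about $2t$. To save the factor of two, we transform one block into the other through a sequence of registers, changing one bit at a time. Listing 1 gives the constraints. The rest of the reduction uses selection gadgets in the style of the treewidth lower bounds of [13].

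> For an edge $PQ$ of the forest, number all pairs $(p,q)\in\{0,1\}^t\times\{0,1\}^t$ by $\alpha=1,\dots,A$, where $A=4^t$.
>
> 1. Let $R^0=P$ and $R^A=Q$. Create new $t$-bit registers $R^1,\dots,R^{A-1}$, and new Boolean variables $e_1,\dots,e_A$ and $d_0,\dots,d_A$.
> 2. Require $d_0=0$, $d_A=1$, and $(d_{\alpha-1},e_\alpha,d_\alpha)\in\{000,011,101\}$ for each $\alpha$.
> 3. If pair $\alpha$ is $(p,q)$, require $(e_\alpha,R_j^{\alpha-1},R_j^\alpha)\in\{000,\,011,\,1p_jq_j\}$ for $j=1,\dots,t$.

Listing 1: Constraints that identify the values of two adjacent blocks.

**Lemma 3.** *For $t\ge3$, every plain system is simulated by an independent set instance of treewidth at most $t+2$, and by a subtree instance of treewidth at most $t+3$.*

*Proof.* We first make $Y$ linear. Assign the terms of $Y_0$ that lie within a block to one forest edge incident to that block. Then $m^2Y_0=\sum_{PQ}g_{PQ}(P,Q)$, where $g_{PQ}$ depends only on the values of blocks $P$ and $Q$.

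Apply Listing 1 to every forest edge. Step 2 forces exactly one $e_\alpha$ to be true. By step 3, the register is unchanged at every other stage, and at stage $\alpha$ it passes from $p$ to $q$. Hence any values of $P$ and $Q$ extend uniquely, and the true $e_\alpha$ is the one with $(p,q)=(P,Q)$.

Give each $e_\alpha$ the values $(0,g_{PQ}(p,q))$, each original bit of color $i$ the values $(mu_i,0)$, and each gate the values $(0,1)$. All other variables get $(0,0)$. Add a constraint $g\Rightarrow\ell$ for each literal $\ell$ of each gate $g$. The solutions of these constraints correspond to the valid assignments, and $(X,Y)$ is the sum of the values of the true variables. Every constraint has at most three variables and at most three allowed tuples.

Next we build a tree decomposition in which each constraint lies within a bag. Create a bag for each block, and join the bags of adjacent blocks by a path of bags as follows. Stage $\alpha$ begins with $R^{\alpha-1}\cup\{d_{\alpha-1},e_\alpha\}$. For $j=1,\dots,t$ in turn, add $R_j^\alpha$ and then drop $R_j^{\alpha-1}$. Finally add $d_\alpha$, and drop $d_{\alpha-1}$ and $e_\alpha$. These bags have size at most $t+3$.

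For a gate $g$, create a bag $\{g\}$. For each bit $v$ that it uses, join this bag through a bag $\{g,v\}$ to the block of $v$. No cycle of bags arises, because each tree is used at most once.

Now replace each constraint by *groups* of variables. Create a new variable, with values $(0,0)$, for each allowed tuple. These tuple variables form one group. For each variable $z$ of the constraint, form another group from $z$ and the tuples in which $z$ is $0$. Each of these groups contains exactly one true variable if and only if exactly one tuple is selected and the variables of the constraint agree with it. The groups of a constraint fit in one new bag of size at most $6\le t+3$.

Choose an integer $M>(\sum|x_v|)^2+\sum|y_v|$, summing over all variables, and let $K$ be $M$ times the number of groups.

For independent sets, take the variables as vertices and make each group a clique. Increase $y_v$ by $M$ for each group containing $v$. An independent set that meets every group corresponds to a valid assignment, and gains exactly $K$. Any other independent set gains at most $K-M$, and so has $X^2+Y<K$.

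For subtrees, join every variable to a new root with values $(0,0)$. For each group, add a vertex with values $(0,2M)$, adjacent to the members of the group. Decrease $y_v$ by $M$ for each group containing $v$. A subtree can contain a group vertex only if it contains a member of that group. A group therefore contributes $M$ if its vertex and exactly one member are chosen, and at most $0$ otherwise. The same argument as for independent sets now applies.

To decompose this graph, add the root to every bag. Put each group vertex in a new bag with the root and its at most four members. All bags have size at most $t+4$. ∎

### 3.4 Simulation by Closures

A closure instance can reward the joint selection of two vertices, as in the selection problem of Rhys [16]. The products in $Y_0$ are penalties. Doubling the forest lets us reverse their signs.

**Lemma 4.** *For $t\ge1$, every doubled system is simulated by a closure instance of treewidth at most $3t-1$.*

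*Proof.* Create a vertex for each bit. Selecting $v^+$ means that its bit is $1$, and selecting $v^-$ means that its bit is $0$. Write $[v]$ for the indicator that $v$ is selected.

Each link joins bits $a^+$ and $b^-$, and for some $\kappa>0$ it contributes

$$-\kappa z_{a^+}z_{b^-}=-\kappa[a^+]+\kappa[a^+][b^-]$$

to $Y$. Represent the last term by a vertex with values $(0,\kappa)$ and arcs to $a^+$ and $b^-$. Represent each gate by a vertex with values $(0,1)$ and arcs to the bits of its literals. Put the linear terms of $X$ and $Y$ on the bit vertices.

What remains is a pair of constants $(\xi,\zeta)$. Choose $K>(\sum|x_v|)^2+\sum|y_v|$, and then add an isolated vertex with values $(\xi,\zeta+K)$. A closure that omits this vertex has $X^2+Y<K$. A closure that includes it determines a valid assignment. Adding every link vertex whose two bits are selected leaves $X$ unchanged, does not decrease $Y$, and gives the sums of that assignment plus $(0,K)$. Every valid assignment arises in this way.

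For adjacent blocks $P$ and $Q$, use the path of bags

$$P^+\cup P^-,\quad P^+\cup P^-\cup Q^+,\quad P^+\cup Q^+\cup Q^-,\quad Q^+\cup Q^-,$$

whose end bags are shared with the other edges at $P$ and $Q$. Each link lies in one of these bags, so its vertex can be attached in a bag of size three. Attach gates as in Lemma 3. All bags have size at most $3t$. ∎

## 4 The Parametric Problem

### 4.1 Lower Bounds

**Theorem 1.** *For fixed $w$, there are $n$-vertex instances of treewidth at most $w$ for which $F$ has $\Omega(n^t)$ breakpoints, where*

- *$t=w-3$ for subtrees, if $w\ge6$;*
- *$t=w-2$ for independent sets, if $w\ge5$;*
- *$t=\lfloor(w+1)/3\rfloor$ for closures, if $w\ge2$.*

*Proof.* Simulate the system of Lemma 2(a). Every feasible set has $X^2+Y\le K$, and equality is attained at $2^{ht}$ distinct values of $X$. Let $X^*$ be one of these values. At $\lambda=2X^*$ we have

$$\lambda X+Y=(X^2+Y)-(X-X^*)^2+(X^*)^2.$$

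Every optimal set at this parameter value has $X=X^*$, so $F$ has a piece of slope $X^*$. Hence $F$ has at least $2^{ht}$ pieces, while $n=\Theta(2^h)$. Other values of $n$ are reached by padding with vertices of value $(0,0)$. ∎

### 4.2 Solving the Parametric Problem

The usual dynamic program for subtrees keeps a function for every partition of a bag, which leads to an exponent of order $w\log w$. To match Theorem 1 we use the cut-counting identity of Cygan et al. [5] and the rank-based pruning of Bodlaender et al. [2]. The pruning depends only on the order of the weights, so it can be done for a whole interval of parameter values at once.

**Theorem 2.** *On graphs of treewidth $w\ge1$, the function $F$ for subtrees has $n^{O(w)}$ pieces and can be constructed in time $n^{O(w)}$. For independent sets it has $O(n^{w+2})$ pieces and can be constructed in time $O(n^{w+2}\log^2n)$.*

*Proof.* A decomposition of width $w$ can be converted in polynomial time into a rooted binary one of width at most $3w+2$ and depth $O(\log n)$, with an absolute constant [1]. Add the root $r$ of $G$ to every bag, and put a new bag $\{r\}$ on top. Bags now have size at most $b=3w+4$. Treat a missing second child as a leaf with an empty bag.

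For a node $\tau$ with bag $B_\tau$, let $I_\tau$ be the set of vertices that occur below $\tau$ but not in $B_\tau$. We color vertices with the colors *absent*, *left* and *right*. The *support* of a coloring is its set of vertices that are not absent, and an edge is *bad* if it joins left to right.

The *signature* of $S\subseteq I_\tau$ is a vector over $\mathrm{GF}(2)$ with an entry for each coloring of $B_\tau$. The entry is the parity of the number of extensions to $I_\tau$ that have support $S$ within $I_\tau$ and no bad edge touching $I_\tau$. At the top node, the entry in which $r$ is left counts $2^{k-1}$ extensions, where $k$ is the number of components of $G[S\cup\{r\}]$. This entry is $1$ exactly when $S\cup\{r\}$ is a subtree.

Say that a family of subsets of $I_\tau$ *spans at $\lambda$* if the signature of every $S\subseteq I_\tau$ is a sum of signatures of members whose weight at $\lambda$ is at least that of $S$. We divide the parameter axis into $p_\tau$ intervals, and find for each a family of at most $3^b$ sets that spans throughout it. At a leaf, the family $\{\emptyset\}$ suffices.

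Let $\tau$ have children $1$ and $2$. Then $I_\tau$ is the disjoint union of $I_1$, $I_2$ and $D=(B_1\cup B_2)\setminus B_\tau$. For fixed $S\cap D$, the signature of $S$ is bilinear in the signatures of $S\cap I_1$ and $S\cap I_2$. Indeed, once $B_\tau\cup D$ is colored, the extensions to $I_1$ and $I_2$ are chosen independently.

Overlay the intervals of the two children. In each resulting interval, form all unions of a member of the first family, a member of the second family, and a subset of $D$. There are at most $3^b\cdot3^b\cdot4^b=36^b$ such candidates. They span, by bilinearity and the additivity of weights.

Subdivide the interval wherever the weights of two candidates cross. In each subinterval, scan the candidates from heaviest to lightest, keeping one if its signature is independent of those already kept. At most $3^b$ are kept, and they still span. Therefore

$$p_\tau\le36^{2b}(p_1+p_2).$$

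The depth is $O(\log n)$, so the number of intervals and the total time are $n^{O(w)}$.

At the top node, an optimal subtree has a $1$ in the distinguished entry. Some member of the spanning family, of no smaller weight, must also have a $1$ there. The heaviest such member gives $F$ throughout its interval.

For independent sets we follow the argument for closures in [6]. Choose a bag whose removal leaves components of sizes $n_i\le n/2$. For each independent subset of the bag, delete the bag and the neighbors of that subset, solve the remaining part of each component recursively, and add the results to the weight of the subset. Then take the maximum over the subsets.

A sum or maximum of convex piecewise linear functions has no more pieces than its arguments have in total. The number of pieces thus satisfies $p(n)\le2^{w+1}\max(1,\sum_ip(n_i))$. Since $\sum_i n_i^{w+2}\le n^{w+2}/2^{w+1}$, induction gives $p(n)\le2^{w+1}n^{w+2}$. Sums and maxima can be computed by sorting, so each of the $O(\log n)$ levels of recursion takes time $O(n^{w+2}\log n)$. ∎

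### 4.3 Treewidth One and Two

The linear bound of [3] fails as soon as one vertex is added to a tree. We show this by iterating a sawtooth map, as is done in lower bounds for neural networks [17]. The point here is that two copies of a tree suffice to triple the number of teeth.

**Theorem 3.** *The function $F$ can have $\Omega(n^{\log_23})$ breakpoints for independent sets of a tree, for closures of an oriented tree, and for subtrees of a graph that becomes a tree when its root is deleted.*

*Proof.* For a rooted tree with parametric weights, let $\Delta(\lambda)$ be the best weight of an independent set containing the root, minus the best weight of one avoiding it. Write $z_+=\max(z,0)$. Then $\Delta$ equals the weight of the root minus $\sum_c(\Delta_c)_+$, where $c$ ranges over the children of the root.

Let $T_0$ be one vertex of weight $\lambda$. The tree $T_{j+1}$ has a root of weight $3$ with two children. The first is the root of a copy of $T_j$ with all weights multiplied by $3$. The second has weight $2$ and a single child. That child is the root of a copy of $T_j$ with all weights multiplied by $6$, and with its root weight then lowered by $2$.

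The tree $T_j$ has $3\cdot2^j-2$ vertices, and $\Delta_{j+1}=\psi(\Delta_j)$, where

$$\psi(z)=3-(3z)_+-\bigl(2-(6z-2)_+\bigr)_+.$$

At $z=0,\frac13,\frac23,1$ this map takes the values $1,0,1,0$, and it is linear in between. Hence $\Delta_j$ alternates between $0$ and $1$ at the multiples of $3^{-j}$ in $[0,1]$.

Lower the root weight of $T_j$ by $\frac12$. At consecutive multiples, the root then belongs alternately to all optimal sets and to none. If $F$ were linear between two consecutive multiples, a set optimal at their midpoint would be optimal at both. So $F$ has at least $3^j$ breakpoints in $(0,1)$.

For closures, let $(U,W)$ be the bipartition of the tree. Direct all edges from $U$ to $W$, and negate the weights in $W$. The map $I\mapsto(I\cap U)\cup(W\setminus I)$ is a bijection from independent sets to closures. It changes every weight by the same linear function of $\lambda$.

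For subtrees, negate all weights and join every vertex to a new root of weight zero. Subdivide each original edge by a vertex of weight $M$. When $M$ is large, all optimal subtrees for $\lambda\in[0,1]$ contain every subdividing vertex. The subtrees with this property correspond to the vertex covers of the tree, which are the complements of its independent sets. On $[0,1]$, the function $F$ again changes only by a linear function. ∎

Removing the requirement to contain a root does not have the same effect.

**Theorem 4.** *If $G$ is a tree and every nonempty connected vertex set is feasible, then $F$ has fewer than $7n$ pieces.*

*Proof.* For an edge $uv$, let $H_{uv}(\lambda)$ be the best weight of a connected set that contains $v$ but not $u$. Call the edge *active* when both $H_{uv}$ and $H_{vu}$ are positive. These functions are convex, so each edge is inactive on a union of at most two intervals.

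Fix $\lambda$, and let $S$ be an inclusion-minimal optimal set. No edge leaving $S$ is active, since otherwise $S$ could be improved. Every edge inside $S$ splits it into two parts of positive weight, by minimality, and is therefore active. Thus $S$ is a component of the forest of active edges.

As $\lambda$ increases, each edge leaves this forest at most twice and enters it at most twice. A deletion creates two new components and an insertion creates one. At most $n+6(n-1)$ distinct components ever occur. ∎

## 5 The Bicriterion Problem

### 5.1 Algorithms and Hardness

Constructing both hulls by Theorem 2 and evaluating $f$ at their vertices gives the following.

**Corollary 1.** *On graphs of fixed treewidth $w$, a quasiconvex function of $(X,Y)$ can be maximized in time $n^{O(w)}$ over subtrees, and in time $O(n^{w+2}\log^2n)$ over independent sets.*

A large hull does not by itself make optimization slow, as the ratio objective shows. The gates of Section 3.2 supply the missing argument.

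**Theorem 5.** *Fix one of the three problems, with $w$ and $t$ as in Theorem 1. Suppose that, for some $a\ge1$, a feasible set maximizing $X^2+Y$ can be found in time $O(n^a)$ on instances of treewidth at most $w$ with integer values of $O(w\log n)$ bits. Then satisfiability of CNF formulas with $N$ variables and length $L$ can be decided in time $2^{aN/t}L^{O(1)}$.*

*Proof.* Formulas with no clauses or with an empty clause are trivial. Otherwise, put $h=\max(2,\lceil N/t\rceil)$ and pad the formula with unused variables. Build the system of Lemma 2(b), and simulate it using Lemma 3 or Lemma 4. The formula is satisfiable if and only if the maximum of $X^2+Y$ is at least $K+c$. The instance has $n=O(L^22^{N/t})$ vertices and is built in time $n\log^{O(1)}n$. ∎

The Exponential Time Hypothesis (ETH) [11] asserts that, for some $\delta>0$, 3-SAT cannot be solved in time $O(2^{\delta N})$. In Theorem 5 this forces $a\ge\delta t$, and in all three cases $t\ge w/4$.

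**Corollary 2.** *Under ETH, the exponent $a$ in Theorem 5 is $\Omega(w)$. Moreover, $a\ge t$ unless CNF satisfiability can be decided in time $2^{(1-\varepsilon)N}L^{O(1)}$ for some $\varepsilon>0$.*

Only the local shape of the objective matters. Call $f$ *curved* if it is three times continuously differentiable near some rational point $p$ at which three conditions hold: its first and second derivatives are rational, its gradient is nonzero, and its second derivative in the direction perpendicular to the gradient is positive.

**Corollary 3.** *For subtrees, Theorem 5 and Corollary 2 hold with any fixed curved function in place of $X^2+Y$, for rational vertex values of either sign having $O(w\log n)$ bits.*

*Proof.* Choose a nonzero rational vector $\mathbf u$ perpendicular to $\nabla f(p)$. Let $2\kappa>0$ be the second derivative of $f$ at $p$ along $\mathbf u$. Choose a rational vector $\mathbf v$ with $\nabla f(p)\cdot\mathbf v=\kappa$.

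Given an integer instance, put $B=1+\sum_v(|x_v|+|y_v|)$. Replace each pair of values $(x,y)$ by $\eta x\mathbf u+\eta^2y\mathbf v$, and add $p$ at the root. For small $\eta$, Taylor's theorem shows that a subtree with original sums $(X,Y)$ has objective value

$$f(p)+\kappa\eta^2(X^2+Y)+O(\eta^3B^3).$$

Take $\eta=1/(CB^3)$, where $C$ is a sufficiently large integer depending on $f$. The error is then less than $\kappa\eta^2/3$. Since $X^2+Y$ is an integer, every maximizer of $f$ in the new instance maximizes $X^2+Y$ in the old one. ∎

The negatives of $X-Y^2$, $X+\sqrt Y$ and $Xe^Y$ are curved, at the points $(0,0)$, $(0,1)$ and $(1,0)$ respectively. The ratio $X/Y$ has straight level curves and is not curved.

### 5.2 Optimality of Our Bounds

For curved quasiconvex objectives over subtrees, Corollaries 1 and 3 show that under ETH the parametric approach of Carlson and Eppstein has the best possible exponent, up to a constant factor. The linear time bound for ratios therefore cannot extend to any of these objectives once the treewidth is a sufficiently large constant. For independent sets and the objective $X^2+Y$, the exponent is optimal to within an additive constant of four, under the stronger hypothesis in Corollary 2.

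We have not determined the leading constant of the exponent for subtrees or for closures. The smallest case is also open. For independent sets of a tree, the proof of Theorem 2 with one-vertex separators gives $O(n^2)$ breakpoints, while Theorem 3 gives $\Omega(n^{\log_23})$. We do not know the true exponent there, or whether $X^2+Y$ can be maximized in near-linear time despite the size of the hull.

## References

1. H. L. Bodlaender. NC-algorithms for graphs with small treewidth. *Proc. WG 1988*, LNCS 344, 1989.
2. H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation* 243, 2015.
3. J. Carlson and D. Eppstein. The weighted maximum-mean subtree and other bicriterion subtree problems. arXiv:cs/0503023, 2005; *Proc. SWAT*, 2006.
4. P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming* 26, 1983.
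5. M. Cygan, J. Nederlof, M. Pilipczuk, M. Pilipczuk, J. M. M. van Rooij, and J. O. Wojtaszczyk. Solving connectivity problems parameterized by treewidth in single exponential time. *Proc. FOCS*, 2011.
6. D. Eppstein. The parametric closure problem. *ACM Transactions on Algorithms* 14, 2018; arXiv:1504.04073.
7. D. Fernández-Baca and G. Slutzki. Parametric problems on graphs of bounded tree-width. *Journal of Algorithms* 16, 1994.
8. D. Fernández-Baca and G. Slutzki. Optimal parametric search on graphs of bounded tree-width. *Journal of Algorithms* 22, 1997.
9. K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *Proc. FOCS*, 2019.
10. A. Gyárfás and J. Lehel. On-line and first fit colorings of graphs. *Journal of Graph Theory* 12, 1988.
11. R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62, 2001.
12. G. W. Klau, I. Ljubić, P. Mutzel, U. Pferschy, and R. Weiskircher. The fractional prize-collecting Steiner tree problem on trees. *Proc. ESA*, 2003.
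13. D. Lokshtanov, D. Marx, and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Transactions on Algorithms* 14, 2018.
14. T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization* 9, 1996.
15. P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization* 1, 1991.
16. J. M. W. Rhys. A selection problem of shared fixed costs and network flows. *Management Science* 17, 1970.
17. M. Telgarsky. Benefits of depth in neural networks. *Proc. COLT*, 2016.
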